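# A Short Constructive Proof of the Polyhedrality of the Split Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cook, Kannan and Schrijver showed in 1990 that the split closure of a rational Mixed Integer Linear Program (MILP) is a polyhedron, and Vielma later constructed a finite family of split cuts defining it. Shorter proofs were found by Dash, Günlük and Lodi, who bound the multipliers of a cut, and by Averkov, whose argument is not constructive. We give a constructive proof that uses only the Minkowski–Weyl theorem and the pigeonhole principle. It shows that a split disjunction with large coefficients is dominated by the one obtained by subtracting a short, nearly parallel integer vector. Hence the disjunctions in an explicit box define the split closure of any rational polyhedron. The same dominance criterion yields Vielma's lattice description of the split closure of a basic relaxation.

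**Keywords:** Mixed-integer linear programming; Cutting planes; Split closure; Simultaneous Diophantine approximation

## 1 Introduction

Split cuts were introduced in 1990 by Cook, Kannan and Schrijver [7], who proved that the split closure of a rational polyhedron is again a polyhedron. Andersen, Cornuéjols and Li [1] gave a second proof by reducing the problem to basic relaxations, for which split cuts are intersection cuts in the sense of Balas [3]. Vielma [12] made this approach constructive. He described the split closure of each basic relaxation through an explicit finite subset of a lattice studied by Köppe and Weismantel [10].

The two simplest proofs we know came later. Dash, Günlük and Lodi [8] (see also [6, Chapter 5]) rely on the theorem that every non-dominated split cut is a mixed integer rounding inequality given by a vector of multipliers. They then bound the necessary multipliers in terms of subdeterminants. Averkov [2] describes the effect of a disjunction through the edges of the polyhedron, encodes the points where they are cut by integer vectors, and applies the Gordan–Dickson lemma. Polyhedra containing lines are handled by a change of lattice basis. His theorem covers more general disjunctions and shows that finitely many of them dominate all the others, but it does not say which ones.

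The proof given here compares two disjunctions by their values on a fixed set of generators of the polyhedron. Its key step is a dominance criterion, Lemma 1, which is proved by dividing a sum of generators into two parts. The pigeonhole principle shows that this criterion applies to every disjunction with large coefficients. We need no characterization of split cuts, no reduction to bases, no facial structure, and neither Hilbert bases nor the Gordan–Dickson lemma. The polyhedron may be unbounded, contain lines or fail to be full dimensional, and the resulting list of disjunctions is explicit.

Several ingredients have precedents. Proposition 1 is a known description of the disjunctive hull [4, 7], and the argument with a ray in its proof also appears in [2, Lemma 2.2]. Strengthening a cut by subtracting a vector with compatible signs is the idea of [12, Lemma 2] and of [8], where it is applied to multipliers. The use of simultaneous approximation to control the signs of inner products with short integer vectors goes back to Frank and Tardos [9]. What we add is the criterion for an arbitrary set of generators, its direct proof, and its combination with simultaneous approximation.

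Section 2 sets up the notation and describes the hull of one disjunction. Section 3 proves the dominance criterion and completes the constructive proof of polyhedrality. Section 4, which that proof does not use, derives the exact description in [12, Theorem 1] from the same criterion.

## 2 Split Disjunctions

Let
$$P:=\{x\in\mathbb R^n : Ax\le b\}$$
with $A$ and $b$ rational, and let $N_I\subseteq\{1,\dots,n\}$ index the $p\ge1$ integer variables. We denote by $\Lambda$ the additive group of linear forms
$$h(x,t)=\pi^Tx-\pi_0t,\qquad (\pi,\pi_0)\in\mathbb Z^{n+1},\quad \pi_j=0\ \ \forall j\notin N_I. \tag{1}$$
For any linear form $h$, we write $\|h\|$ for the largest absolute value of its coefficients.

The form (1) represents the *split disjunction* $\pi^Tx\le\pi_0\ \vee\ \pi^Tx\ge\pi_0+1$. Its *disjunctive hull* and the *split closure* are
$$P^h:=\operatorname{conv}\{x\in P : h(x,1)\le0\ \text{ or }\ h(x,1)\ge1\},\qquad SC:=\bigcap_{h\in\Lambda}P^h. \tag{2}$$
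Allowing $\pi=0$ does not affect $SC$, because $P^h=P$ in that case. A *split cut* is an inequality valid for some $P^h$. We say that $h'$ *dominates* $h$ if $P^{h'}\subseteq P^h$.

We use the Minkowski–Weyl theorem in the following form [11]. A set is defined by finitely many homogeneous rational linear inequalities if and only if it is the cone generated by finitely many integer vectors. Either description can be computed from the other, for instance by Fourier–Motzkin elimination.

To treat points and directions together, we work in the cone
$$K:=\{(x,t)\in\mathbb R^{n+1} : Ax\le tb,\ t\ge0\}.$$
Writing $t(z)$ for the last coordinate of $z$, we define
$$K_1(h):=\{z\in K: h(z)\le0\},\qquad K_2(h):=\{z\in K: h(z)\ge t(z)\},$$
and $K(h):=K_1(h)+K_2(h)$.

**Proposition 1.** *For every $h\in\Lambda$,*
$$P^h=\{x\in\mathbb R^n:(x,1)\in K(h)\}. \tag{3}$$
*In particular, $P^h$ is a rational polyhedron, and inequalities defining it can be computed.*

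*Proof.* The right side of (3) is convex and contains every point of $P$ that satisfies the disjunction, so it contains $P^h$.

Conversely, let $(x,1)=(y^1,t_1)+(y^2,t_2)$ with $(y^k,t_k)\in K_k(h)$. If $t_1,t_2>0$, then $x$ is a convex combination of the points $y^k/t_k\in P$, which satisfy the disjunction. Otherwise $x=y+d$, where $y\in P$ satisfies the disjunction and $Ad\le0$. The function $\lambda\mapsto\pi^T(y+\lambda d)$ is constant or tends to $\pm\infty$. Hence $y+\lambda d\in P$ satisfies the disjunction for some $\lambda\ge1$, and $x$ lies between $y$ and this point.

The last claim holds because $K(h)$ is generated by the generators of $K_1(h)$ together with those of $K_2(h)$. □

## 3 Dominance and Polyhedrality of the Split Closure

We first show that a disjunction can only become weaker when its values on the generators of $K$ move away from the excluded strip.

**Lemma 1.** *Let $W$ be a finite set generating the cone $K$, and let $h=h'+g$ with $h',g\in\Lambda$. Suppose that every $w\in W$ satisfies*
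$$g(w)>0\ \Rightarrow\ h'(w)\ge t(w),\qquad\qquad g(w)<0\ \Rightarrow\ h'(w)\le0. \tag{4}$$
*Then $h'$ dominates $h$.*

*Proof.* By Proposition 1, it suffices to show that every $z\in K_1(h')\cup K_2(h')$ belongs to the convex cone $K(h)$. Write $z=\sum_{w\in W}\lambda_ww$ with $\lambda_w\ge0$.

If $h'(z)\le0$, let $u$ be the sum of the terms with $g(w)>0$. Then $u,z-u\in K$ and $g(u)\ge0\ge g(z-u)$, so (4) gives
$$h(u)\ge h'(u)\ge t(u)\ge0,\qquad h(z-u)\le h'(z)-h'(u)\le0.$$

If $h'(z)\ge t(z)$, let $u$ be the sum of the terms with $g(w)<0$. In the same way,
$$h(u)\le h'(u)\le0,\qquad h(z-u)\ge h'(z)-h'(u)\ge t(z)\ge t(z-u).$$

In both cases one of $u$ and $z-u$ lies in $K_1(h)$ and the other in $K_2(h)$. □

Now fix a finite set $W\subseteq\mathbb Z^{n+1}$ generating $K$, and a positive integer $\Delta$ such that
$$t(w)+\sum_{j\in N_I}|w_j|\le\Delta\qquad\forall w\in W. \tag{5}$$

**Lemma 2.** *Every $h\in\Lambda$ with $\|h\|\ge(2\Delta)^{p+1}$ is dominated by some $h'\in\Lambda$ with $\|h'\|<\|h\|$.*

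*Proof.* We begin with Dirichlet's pigeonhole argument. Among the $p+1$ coefficients of $h/\|h\|$ that belong to $t$ and to the integer variables, one equals $\pm1$. Let $\theta\in\mathbb R^p$ consist of the others. Divide $[0,1)^p$ into $(2\Delta)^p$ half-open cubes of side $1/(2\Delta)$. Two of the multiples $i\theta$, $i=0,\dots,(2\Delta)^p$, have their fractional parts in the same cube. Taking their difference gives an integer $k$ with $1\le k\le(2\Delta)^p$ and a form $g\in\Lambda$ such that
$$\|g-\varepsilon h\|<\frac1{2\Delta},\qquad\text{where }\ \varepsilon:=\frac{k}{\|h\|}\le\frac1{2\Delta}. \tag{6}$$
Let $h':=h-g$. Then
$$\|h'\|\le(1-\varepsilon)\|h\|+\|g-\varepsilon h\|<\|h\|-k+\tfrac12<\|h\|.$$

It remains to check (4). Let $w\in W$. By (5) and (6), $|g(w)-\varepsilon h(w)|<\frac12$. If $g(w)>0$, then $g(w)\ge1$ by integrality, and so
$$h(w)>\frac{g(w)-\frac12}{\varepsilon}\ge\frac{g(w)}{2\varepsilon}\ge\Delta\,g(w).$$
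The integer $h'(w)$ therefore exceeds $(\Delta-1)g(w)\ge\Delta-1$, which gives $h'(w)\ge\Delta\ge t(w)$. If $g(w)<0$, the same computation for $-h$ and $-g$ gives $h'(w)\le-\Delta<0$. Thus Lemma 1 applies. □

The main result follows by descent.

**Theorem 1.** *Let $P$ be a rational polyhedron with $p$ integer variables, let $\Delta$ be as in (5), and let*
$$\Lambda^0:=\{h\in\Lambda:\|h\|<(2\Delta)^{p+1}\}.$$
*Every $h\in\Lambda$ is dominated by an element of the finite set $\Lambda^0$. Consequently,*
$$SC=\bigcap_{h\in\Lambda^0}P^h. \tag{7}$$

*Proof.* Among the forms in $\Lambda$ that dominate $h$, choose one of least norm. Dominance is transitive, so this form lies in $\Lambda^0$ by Lemma 2. □

**Corollary 1.** *The split closure of a rational polyhedron is a rational polyhedron. A finite system of split cuts defining it can be computed from $A$, $b$ and $N_I$.*

*Proof.* Compute $W$ and $\Delta$, list $\Lambda^0$, and apply Proposition 1 to each term of (7). □

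For fixed $p$, the size of $\Lambda^0$ is polynomial in $\Delta$. We do not claim that this list is minimal, and other bounds on the necessary disjunctions can be found in [5, 8]. A description of $SC$ whose size is polynomial in the encoding length is not possible in general: Bhardwaj and Narayanan [5, Theorem 1.1] construct tetrahedra of encoding length $\Theta(\log N)$ whose split closures have at least $2N-1$ facets.

## 4 Basic Split Cuts and Mixed Integer Lattices

For a basic relaxation, Theorem 1 of [12] names a particular finite family of cuts. We now show that this statement also follows from Lemma 1. The only additional work is to write the disjunctive hulls as inequalities.

Let $B$ index $r$ linearly independent rows of $A$, and let $\bar Bx\le\bar b$ be the corresponding subsystem. We denote its solution set by $P(B)$ and the split closure of $P(B)$ by $SC(B)$. We allow $r<n$. Throughout this section, $K$, $K_1(h)$, $K_2(h)$ and $K(h)$ refer to $P(B)$.

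The lattice of [10, 12] is
$$\mathcal L(B):=\{\mu\in\mathbb R^r:\bar B^T\mu\in\mathbb Z^n,\ \ (\bar B^T\mu)_j=0\ \ \forall j\notin N_I\}.$$
Let $s(x,t):=t\bar b-\bar Bx$ be the vector of slacks. For $\mu\in\mathcal L(B)$, put $f_\mu:=\mu^T\bar b-\lfloor\mu^T\bar b\rfloor$ and define $h_\mu\in\Lambda$ by
$$h_\mu(x,t):=\mu^T\bar Bx-\lfloor\mu^T\bar b\rfloor t=f_\mu t-\mu^Ts(x,t). \tag{8}$$
With $\mu^\pm:=\max\{\pm\mu,0\}$ taken componentwise, the cut that [12] associates with $\mu$ is
$$(\mu^-)^T(\bar Bx-\bar b)+(1-f_\mu)\bigl(\mu^T\bar Bx-\lfloor\mu^T\bar b\rfloor\bigr)\le0. \tag{9}$$
If $f_\mu\ne0$, substituting (8) and dividing by $f_\mu(1-f_\mu)$ turns (9) into the intersection cut
$$c^Ts(x,1)\ge1,\qquad c:=\frac{\mu^+}{f_\mu}+\frac{\mu^-}{1-f_\mu}. \tag{10}$$

The forms $t,s_1,\dots,s_r$ are linearly independent. Let $L$ be their common kernel, and choose $w^0,\dots,w^r$ with
$$t(w^0)=1,\quad s(w^0)=0,\qquad t(w^i)=0,\quad s(w^i)=e^i\quad(1\le i\le r),$$
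where $e^i$ is the $i$-th unit vector. Then $K=\operatorname{cone}\{w^0,\dots,w^r\}+L$. The following proposition is known [1, 12], and we include a direct proof.

**Proposition 2.** *If $h=h_\mu$ for some $\mu\in\mathcal L(B)$ with $f_\mu\ne0$, then $P(B)^h$ is the set of points of $P(B)$ that satisfy (9). For every other $h\in\Lambda$, $P(B)^h=P(B)$.*

*Proof.* Every $z\in K$ with $t(z)=0$ lies in $K_1(h)$ or $K_2(h)$. Hence $K(h)$ always contains $L$ and $w^1,\dots,w^r$. If $h(w^0+l)\notin(0,1)$ for some $l\in L$, then $K(h)$ also contains $w^0=(w^0+l)-l$, and so $P(B)^h=P(B)$.

Otherwise $h$ vanishes on $L$ and $f:=h(w^0)\in(0,1)$, so $h=ft-\mu^Ts$ for some $\mu\in\mathbb R^r$. Comparison with (1) gives $\pi=\bar B^T\mu$ and $\pi_0=\mu^T\bar b-f$. Thus $\mu\in\mathcal L(B)$, $f_\mu=f\neq0$ and $h=h_\mu$. This proves the second claim.

Now let $h=h_\mu$ with $f:=f_\mu\ne0$. On $K_1(h)$ we have $c^Ts\ge\mu^Ts/f\ge t$, and on $K_2(h)$ we have $c^Ts\ge-\mu^Ts/(1-f)\ge t$. So (10) is valid for $P(B)^h$.

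For the converse, note that $h(w^i+c_iw^0)=c_if-\mu_i$ equals $0$ if $\mu_i\ge0$, and equals $c_i=t(w^i+c_iw^0)$ if $\mu_i<0$. Hence $w^i+c_iw^0\in K(h)$. Let $x\in P(B)$ have slacks $s=s(x,1)$ with $\gamma:=c^Ts\ge1$. For some $l\in L$,
$$(x,1)=w^0+\sum_{i=1}^rs_iw^i+l=\sum_{i=1}^r\frac{s_i}{\gamma}\,(w^i+c_iw^0)+\Bigl(1-\frac1\gamma\Bigr)\sum_{i=1}^rs_iw^i+l.$$
This vector lies in $K(h)$, so $x\in P(B)^h$ by Proposition 1. □

We now recall the finite set constructed in [12]. For $\sigma\in\{0,1\}^r$, let
$$\mathcal L(B,\sigma):=\{\mu\in\mathcal L(B):(-1)^{\sigma_i}\mu_i\ge0\ \ \forall i\}.$$
Choose any finite subset $\{v^i\}_{i\in\mathcal V(\sigma)}$ whose non-negative integer combinations make up $\mathcal L(B,\sigma)$.

Such a subset can be computed by Gordan's classical argument. The injective rational map $\bar B^T$ identifies $\mathcal L(B,\sigma)$ with the integer points of a rational polyhedral cone. Let $d^1,\dots,d^q$ be integer generators of that cone. Removing the integer parts of the coefficients in a conic combination shows that the integer points of the bounded set $\sum_j[0,1]d^j$ generate all integer points of the cone.

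Each $v^i$ is rational, so there is a least positive integer $m_i$ with $m_i\bar b^Tv^i\in\mathbb Z$. Define
$$\mathcal L^0(B):=\bigcup_{\sigma\in\{0,1\}^r}\Bigl\{\sum_{i\in\mathcal V(\sigma)}k_iv^i:\ k_i\in\{0,\dots,m_i-1\}\Bigr\}.$$

**Theorem 2** (Vielma [12, Theorem 1])**.** *$SC(B)$ is the polyhedron defined by $\bar Bx\le\bar b$ and the inequalities (9) for all $\mu\in\mathcal L^0(B)$ with $\mu^T\bar b\notin\mathbb Z$.*

*Proof.* By Proposition 2, it suffices to dominate each $h_\mu$ with $\mu\in\mathcal L(B)$ and $f_\mu\ne0$ by some $h_\alpha$ with $\alpha\in\mathcal L^0(B)$ and $f_\alpha\ne0$.

Choose $\sigma$ with $\mu\in\mathcal L(B,\sigma)$ and write $\mu=\sum_{i\in\mathcal V(\sigma)} k_iv^i$ with $k_i\in\mathbb Z_+$. As in [12], let $\alpha:=\sum_i(k_i\bmod m_i)v^i\in\mathcal L^0(B)$ and $\beta:=\mu-\alpha$. Then $\alpha$ and $\beta$ lie in the same orthant and $\beta^T\bar b\in\mathbb Z$. Hence $f_\alpha=f_\mu$, and (8) gives $g:=h_\mu-h_\alpha=-\beta^Ts$.

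Let $W$ consist of $w^0,\dots,w^r$, a basis of $L$ and the negatives of these basis vectors. The form $g$ vanishes at $w^0$ and on $L$. For $i\ge1$ we have $t(w^i)=0$, and the numbers $g(w^i)=-\beta_i$ and $h_\alpha(w^i)=-\alpha_i$ do not have opposite signs. So (4) holds with $h'=h_\alpha$, and $h_\alpha$ dominates $h_\mu$ by Lemma 1. □

## References

[1] K. Andersen, G. Cornuéjols, Y. Li, Split closure and intersection cuts, Mathematical Programming 102, 2005, pp. 457–493.

[2] G. Averkov, On finitely generated closures in the theory of cutting planes, Discrete Optimization 9, 2012, pp. 209–215. arXiv:1110.3967.

[3] E. Balas, Intersection cuts – a new type of cutting planes for integer programming, Operations Research 19, 1971, pp. 19–39.

[4] E. Balas, Disjunctive programming: Properties of the convex hull of feasible points, Discrete Applied Mathematics 89, 1998, pp. 3–44.

[5] A. Bhardwaj, V. Narayanan, Split cuts in fixed integer dimensions, arXiv:2611.02169, 2026.

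[6] M. Conforti, G. Cornuéjols, G. Zambelli, Integer Programming, Graduate Texts in Mathematics 271, Springer, 2014.

[7] W. Cook, R. Kannan, A. Schrijver, Chvátal closures for mixed integer programming problems, Mathematical Programming 47, 1990, pp. 155–174.

[8] S. Dash, O. Günlük, A. Lodi, MIR closures of polyhedral sets, Mathematical Programming 121, 2010, pp. 33–60.

[9] A. Frank, É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7, 1987, pp. 49–65.

[10] M. Köppe, R. Weismantel, Cutting planes from a mixed integer Farkas lemma, Operations Research Letters 32, 2004, pp. 207–211.

[11] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.

[12] J. P. Vielma, A constructive characterization of the split closure of a mixed integer linear program, Operations Research Letters 35, 2007, pp. 29–35. Statement numbers refer to the extended version of September 19, 2005.
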